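# Minimax Limits of ROC Regression with Proportionally Many Covariates, with and without Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection is used in *receiver operating characteristic* (ROC) regression to improve the estimated area under the curve (AUC). We study how accurately any procedure can estimate the covariate-adjusted AUC and ROC curve when the number of covariates $d$ is proportional to, and smaller than, the group sizes. The model is the induced linear model with normal errors and known variances. For every design satisfying an overlap and sample size condition, we obtain the minimax risk up to logarithmic factors. It depends only on standardized leverages. If none exceeds one, an unbiased estimator that selects no variables is root-$n$ consistent and asymptotically minimax, including the constant. If all equal $v>1$, the minimax mean squared error is $n^{-1/v+o(1)}$. Conditionally on a standard normal design with limiting leverage $v>1$, grouped selection restores the root-$n$ rate when $n^a$ variables are active and $a<3/4$. No method does so when $a>3/4$. The leverage threshold also governs the population AUC when the covariate law of the diseased group is unknown but nearly normal. For equal group sizes $n$ and equal variances, it lies at $d/n=2-\sqrt2$ for the AUC and at $(3-\sqrt5)/2$ for a point of the ROC curve.

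## 1. Introduction

The accuracy of a diagnostic marker often varies with the characteristics of the subject. The induced methodology of ROC regression fits one model to diseased subjects and another to nondiseased subjects, and derives an ROC curve for each covariate value [1]. Averaging these curves over the diseased subjects gives the covariate-adjusted ROC curve [2], whose area is the covariate-adjusted AUC.

With genetic studies in mind, Wang [3] argued that variables should be selected jointly in the two groups, and that the result should be judged by the precision of the estimated AUC. That paper combined the group SCAD with the focused information criterion (FIC) [4] under a local model, in which some effects have order $n^{-1/2}$. Its theorem concerns selection consistency. The accuracy of the AUC at given test points was examined by simulation, with up to 20 covariates and 50 subjects per group.

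This leaves two questions. How accurately can the AUC be estimated when the number of covariates is a fixed fraction of the sample size? When can selection improve the rate? We study both for the AUC averaged over a cohort of test points.

General theories of bias correction for smooth functionals give the root-$n$ rate when $d\le n^\alpha$ with $\alpha<1$ [5, 6] and, more recently, when $d$ is smaller than $n$ by logarithmic factors [7]. For $d$ proportional to $n$, there are results on quadratic forms [8], linear functionals [9], and empirical functionals of the regression coefficients [10]. If the fitted values had independent errors of equal variance, our problem would be one of Gaussian deconvolution. Polynomial rates for very smooth functionals are known there [11], and a general minimax theory is available [12]. In regression the errors are dependent, the true values lie in a proper subspace, and contributions of different subjects to the AUC may cancel. Our main tool is a lower bound that rules out such cancellation. To our knowledge, the resulting formula for general designs, the sparsity boundary $n^{3/4}$, and the population thresholds are new.

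Section 2 introduces the model and two estimators. Section 3 treats general designs, Section 4 variable selection, and Section 5 the population AUC. Section 6 discusses limitations. The proofs follow in the Supplement.

## 2. ROC Regression

Index the nondiseased group by $0$ and the diseased group by $1$. Assume that

$$y_g=Z_g\theta_g+\sigma_g\varepsilon_g,\qquad \varepsilon_g\sim\mathcal N(0,I_{n_g}),\qquad g=0,1,\tag{1}$$

with independent errors. Each $Z_g$ is an $n_g\times d$ matrix of rank $d$ whose first column consists of ones. The variances are known, except in Remark 3.

Let $z_1,\dots,z_m$ be test points with first coordinate one, and let $Z$ have these as rows. The focus is

$$A(\theta)=\frac1m\sum_{i=1}^m\Phi(\mu_i),\qquad \mu_i=b_0+\frac{z_i^T(\theta_1-\theta_0)}{\sigma}.\tag{2}$$

For the AUC, take $b_0=0$ and $\sigma^2=\sigma_0^2+\sigma_1^2$. For the ROC curve at false positive rate $t\in(0,1)$, take $b_0=\sigma_0\Phi^{-1}(t)/\sigma_1$ and $\sigma=\sigma_1$. All results cover both choices. The minimax risk is

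$$R=\inf_T\sup_\theta E_\theta\{T-A(\theta)\}^2.$$

The infimum runs over all estimators, including randomized ones and those based on selection, penalization, or model averaging.

Substituting the least squares estimates $\hat\theta_g$ into (2) gives $\hat\mu\sim\mathcal N(\mu,H)$, where

$$H=Z(S_0+S_1)Z^T,\qquad S_g=\frac{\sigma_g^2}{\sigma^2}(Z_g^TZ_g)^{-1}.$$

We call $v_i=H_{ii}$ the *standardized leverage* of $z_i$. Our condition on the design is that, for some $L\ge1$,

$$\|H\|\le L,\qquad n_0,n_1\le Lm,\tag{C}$$

where $\|\cdot\|$ is the operator norm. When the test points are the diseased subjects and $\sigma_0/\sigma$ is bounded, the first part follows from the overlap condition $Z_1^TZ_1\preceq CZ_0^TZ_0$.

The plug-in term $\Phi(\hat\mu_i)$ has mean $\Phi(\mu_i/\sqrt{1+v_i})$, so the plug-in estimator is inconsistent when the leverages stay away from zero. If all $v_i\le1$, the classical unbiased estimator of a normal probability [13] gives

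$$\hat A_U=\frac1m\sum_{i=1}^m\Phi\Big(\frac{\hat\mu_i}{\sqrt{1-v_i}}\Big),\tag{3}$$

where the summand is $1\{\hat\mu_i>0\}$ if $v_i=1$. For larger leverages we use truncated Fourier inversion, as in [6, 14]:

$$\Psi_{v,\Omega}(x)=\frac12+\frac1\pi\int_0^\Omega\frac{\sin(\omega x)}{\omega}\,e^{(v-1)\omega^2/2}\,d\omega .$$

Order the test points so that $v_1\ge\dots\ge v_m$, write $\bar v_i=\max(v_i,1)$, and put

$$\hat A=\frac1m\sum_{i=1}^m\Psi_{v_i,\Omega_i}(\hat\mu_i),\qquad \Omega_i^2=1+\frac{\log i}{\bar v_i},\tag{4}$$

truncated to $[0,1]$.

## 3. The Minimax Risk for a General Design

In this section, positive constants $c,C$ depend only on $L$.

**Theorem 1.** *Assume (1) and (C), and define*

$$r=\frac1{m^2}\max_{1\le k\le m}k^{\,2-1/\bar v_k}.$$

*For $m\ge m_0(L)$,*

$$c\,r\,(\log m)^{-12}\le R\le C\,r\,(\log m)^2,$$

*and $\hat A$ attains the upper bound.*

Thus the correlations among the fitted values affect the risk only through logarithmic factors. If all leverages equal $v$, then $r=m^{-\min(1,1/v)}$. When no leverage exceeds one, the constant can be identified as well.

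**Theorem 2.** *Assume (1), (C), and $\max_i v_i\le1$. Then $\hat A_U$ is unbiased and*

$$\frac cm\le R\le\sup_\theta\operatorname{Var}_\theta\hat A_U\le\frac L{4m}.$$

*Along any sequence of such designs with $m\to\infty$ and $L$ fixed,*

$$R\Big/\sup_\theta\operatorname{Var}_\theta\hat A_U\longrightarrow1 .$$

In this range, no selection criterion improves on the worst-case risk of (3) to first order.

*Remark 3.* Suppose that $n_g-d\ge m/L$ and $|b_0|\le L$. The upper bound in Theorem 1 then remains valid when the variances are replaced by the residual mean squares. So does the rate $O(1/m)$ for (3), provided that $\max_i v_i\le 1-1/L$. See Section S.6.

## 4. Variable Selection under the Local Model Assumption

Now take the diseased subjects as test points, so that $Z=Z_1$ and $m=n_1=n$. Let the rows of both designs be independent copies of $(1,x^T)$, where $x\sim\mathcal N(0,I_p)$ and $p=d-1$. Keep the variances fixed, and let $d/n_g\to\kappa_g\in(0,1)$. The leverages then concentrate at

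$$v=\frac1{\sigma^2}\Big(\sigma_1^2\kappa_1+\sigma_0^2\frac{\kappa_0}{1-\kappa_0}\Big).\tag{5}$$

Let $s=\lfloor n^a\rfloor$ with $0<a<1$. Let $\Theta_s$ contain the parameters for which at most $s$ variables, apart from the intercept, have a nonzero coefficient in either group. Write $R_s$ for the minimax risk over $\Theta_s$, conditionally on the design.

We use a two-stage procedure. Fix a small $\gamma>0$, draw independent $N_g\sim\mathcal N(0,\sigma^2S_g)$, and set

$$\theta_g'=\hat\theta_g+\sqrt\gamma\,N_g,\qquad\theta_g''=\hat\theta_g-N_g/\sqrt\gamma .$$

This standard device [15] makes $\theta'$ and $\theta''$ independent.

### 4.1. Stage 1: Grouped Selection

Let $\lambda=C_1\sqrt{(\log n)/n}$, with $C_1$ a sufficiently large constant. Keep the intercepts and every pair $(\theta''_{0j},\theta''_{1j})$ whose Euclidean norm exceeds $2\lambda$. Set the other pairs to zero. Let $\tilde\mu$ be the resulting estimate of $\mu$.

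### 4.2. Stage 2: Correction for the Focus

Compute $\mu'$ from $\theta'$, and put

$$v_i'=(1+\gamma)v_i,\qquad v_*=\max(1,\max_iv_i'),$$

$$\epsilon_*=\Big(\frac{s\log n}{n}\Big)^2+\frac1n,\qquad\Omega^2=1+\frac{\log_+(n\epsilon_*^2)}{v_*}.$$

Fix an integer $K>2/(1-a)$. Let $P_i(x)$ be the polynomial of degree less than $K$ in $\sin(x-\tilde\mu_i)$ whose derivatives of orders $0,\dots,K-1$ at $\tilde\mu_i$ agree with those of $\Phi-\Psi_{0,\Omega}$. It is a trigonometric polynomial. Multiply its terms of frequency $l$ by $e^{l^2v_i'/2}$ to obtain $P_i^*$. The final estimator is

$$\hat A_S=\frac1n\sum_{i=1}^n\big\{\Psi_{v_i',\Omega}(\mu_i')+P_i^*(\mu_i')\big\},$$

truncated to $[0,1]$.

**Theorem 4.** *In the setting of this section, fix $\alpha>0$. The following hold with probability tending to one over the design.*

*(i) If $v<1$ or $a<3/4$, then $c/n\le R_s\le C/n$. The upper bound is attained by $\hat A_U$ in the first case and by $\hat A_S$ in the second.*

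*(ii) If $v>1$ and $a>3/4$, then*

$$n^{(4a-3)\frac{v-1}{v+1}-\alpha}\le nR_s\le n^{(4a-3)\frac{v-1}{v}+\alpha}.$$

*The upper bound is attained by $\hat A_S$ with $\gamma$ small enough. The lower bound holds even if every coefficient other than the intercepts is known to be at most $n^{-1/2}$ in absolute value.*

*Remark 5.* The last statement places the obstruction inside the local model of [3, 4]. The boundary $n^{3/4}$ differs from the square-root sparsity boundary familiar for linear and quadratic functionals [16]. After selection, about $s^2/n$ subjects can still have a fitted value that is wrong by a constant. Their share $(s/n)^2$ exceeds $n^{-1/2}$ exactly when $s>n^{3/4}$.

## 5. The Population AUC

Keep the dimensions and variances of Section 4, and drop sparsity. The nondiseased covariates remain standard normal. The diseased covariates are now i.i.d. from an unknown law $P$ whose density relative to $\mathcal N(0,I_p)$ lies within $1\pm1/\log n$. The focus is the population quantity of [2],

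$$A(\theta,P)=\int\Phi\big\{b_0+(1,x^T)(\theta_1-\theta_0)/\sigma\big\}\,dP(x).$$

Let $R^*$ be the minimax mean squared error over all $\theta$ and all such $P$. Here the expectation includes the sampling of the covariates.

**Theorem 6.** *In this setting, with $v$ given by (5), $R^*\asymp n^{-1}$ if $v<1$, and $R^*=n^{-1/v+o(1)}$ if $v\ge1$.*

For equal variances and $\kappa_0=\kappa_1=\kappa$, the equation $v=1$ gives $\kappa=2-\sqrt2\approx0.586$ for the AUC. It gives $\kappa=(3-\sqrt5)/2\approx0.382$ for a point of the ROC curve. The largest ratio simulated in [3], namely $0.4$, lies between the two.

Table 1: The exponent $e$ in $R^*=n^{-e+o(1)}$ for equal sizes and variances, calculated from Theorem 6.

| $\kappa$ | 0.3 | 0.4 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| AUC | 1 | 1 | 1 | 0.659 | 0.202 |
| ROC point | 1 | 0.938 | 0.667 | 0.330 | 0.101 |

## 6. Discussion

For the averaged AUC, standardized leverage determines whether selection is needed. Below one, a simple correction of the full model is asymptotically minimax. Above one, the root-$n$ rate requires further structure, and for normal designs the required sparsity is $n^{3/4}$ on the polynomial scale.

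Theorem 1 leaves a logarithmic gap. Theorem 4 locates the boundary, but its two exponents beyond the boundary differ by the factor $(v+1)/v$. That theorem is also conditional on the design, so its least favorable parameter may depend on the covariates. The results do not cover nonnormal errors, $d>\min(n_0,n_1)$, or a single test point in a large study.

## Supplement: Proofs

We write $|\cdot|$ for the Euclidean norm, $\phi_u$ for the $\mathcal N(0,u)$ density, and $\delta_0$ for the point mass at zero. The Gaussian Poincaré, Efron–Stein, and standard tail inequalities can be found in [17].

### S.1. Elementary Bounds

We have $\Phi=\Psi_{0,\infty}$. If $X\sim\mathcal N(\mu,v)$, then $E\sin(\omega X)=e^{-v\omega^2/2}\sin(\omega\mu)$. Hence, for $\Omega\ge1$,

$$E\Psi_{v,\Omega}(X)=\Psi_{0,\Omega}(\mu),\qquad|\Phi-\Psi_{0,\Omega}|\le e^{-\Omega^2/2},\qquad|\Psi_{v,\Omega}'|\le\Omega e^{(v-1)_+\Omega^2/2}.\tag{6}$$

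The Poincaré inequality gives

$$\operatorname{Var}\Big\{\frac1m\sum_if_i(\hat\mu_i)\Big\}\le\frac{\|H\|}{m^2}\sum_i\sup|f_i'|^2.\tag{7}$$

Choose $g$ with $\sigma_g^2\ge\sigma^2/2$. Set all coefficients to zero except the intercept of group $g$, and compare the two intercepts that give $\mu_i\equiv0$ and $\mu_i\equiv m^{-1/2}$. The Kullback–Leibler divergence is at most $L$, and the values of $A$ differ by at least $cm^{-1/2}$. Le Cam's two-point bound yields

$$R\ge c/m.\tag{8}$$

The same pair gives (8) for $R_s$ and $R^*$.

### S.2. Two Lemmas for the Lower Bounds

**Lemma S1.** *Suppose that $\|H\|\le L$ and that $k$ indices have $v_i\ge v$. For $0<\gamma<1$, some subset $J$ of them has $|J|\ge c\gamma^4k$ and principal submatrix $H_J\succeq(v-\gamma)I$.*

*Proof.* The paving theorem [18, Theorem 6.1] states the following. For $0<t<1$, the indices of a symmetric matrix $M$ with zero diagonal can be partitioned into at most $Ct^{-4}$ sets, each with $\|M_J\|\le t\|M\|$. The off-diagonal part of $H$ on the $k$ indices has norm at most $L$. Apply the theorem with $t=\gamma/L$ and take the largest set. ∎

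We now construct two priors. Assume (C), and let $J$ be a set of $N$ indices with $H_J\succeq wI$, where $w\ge1/2$. Let $Z_J$ contain the corresponding rows of $Z$, and put

$$B_1=\sigma S_1Z_J^TH_J^{-1},\qquad B_0=-\sigma S_0Z_J^TH_J^{-1}.$$

For $\epsilon\in(0,1]$ and $\tau,\omega>0$, write $q_0=e^{-\tau^2\omega^2/2}$ and define

$$G_0=(1-\epsilon)\delta_0+\epsilon\,\phi_{\tau^2}(x)\,dx,\qquad G_1=(1-\epsilon)\delta_0+\epsilon\,\frac{1+\cos\omega x}{1+q_0}\,\phi_{\tau^2}(x)\,dx.$$

Under prior $j$, the vector $\zeta\in\mathbb R^J$ has i.i.d. coordinates with law $G_j$, and

$$\theta_1=\sigma(b-b_0)e_1+B_1\zeta+W_1,\qquad\theta_0=B_0\zeta+W_0.\tag{9}$$

Here $b$ is a constant and $e_1$ is the intercept direction. The vector $W=(W_0,W_1)$ is independent of $\zeta$ and has the same law under both priors. We require $Z(W_1-W_0)/\sigma=M\xi$, where $\|M\|\le1/(\omega+1)$ and $\xi$ has at most $2d$ independent coordinates in $[-1,1]$ with nonnegative characteristic functions. The choice $W=0$ is allowed. Then

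$$\mu=b\mathbf 1+H_{\cdot J}H_J^{-1}\zeta+M\xi,$$

and the middle term has coordinate $\zeta_i$ for $i\in J$. Put

$$Q(x)=\exp\Big\{-\frac{\omega^2\tau^2x}{2(\tau^2+x)}\Big\},\qquad\chi^2=\chi^2(G_1*\phi_w\,\|\,G_0*\phi_w).$$

Normal conditioning shows that the density of $(G_1-G_0)*\phi_w$ is

$$\frac{\epsilon\,\phi_{\tau^2+w}(y)}{1+q_0}\Big\{Q(w)\cos\frac{\omega\tau^2y}{\tau^2+w}-q_0\Big\}.$$

Its modulus is at most $2\epsilon Q(w)\phi_{\tau^2+w}(y)$. Also, $\int\phi_{\tau^2+w}^2/\phi_w<\infty$ when $\tau^2<w$. Therefore

$$\chi^2\le\begin{cases}4Q(w)^2,&\epsilon=1,\\ C_{\tau,w}\,\epsilon^2Q(w)^2,&\epsilon\le1/2,\ \tau^2<w.\end{cases}\tag{10}$$

**Lemma S2.** *There are constants $c_0>0$ and $C_0=C_0(L)$ with the following property. Let $0<\eta\le1$, $u=1+\eta^2$, and*

$$\Delta=c_0\,\frac{\eta\,\epsilon\,N\,Q(u)}{m\sqrt{\tau^2+u}}.$$

*Suppose that $N\chi^2\le1/4$, $\omega^2\tau^4\ge2(\tau^2+u)$, and $\Delta^2\ge C_0(1+\tau^4)/m$. Then, for some $b$, every estimator has Bayes risk at least $\Delta^2/64$ under one of the two priors.*

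*Proof. Step 1: the data distributions are close.* Given $W$, let $Y=(\hat\mu-b\mathbf1-M\xi)_J$. The log likelihood ratio of $\zeta$ against zero is $Y^TH_J^{-1}\zeta-\zeta^TH_J^{-1}\zeta/2$. Thus $Y\sim\mathcal N(\zeta,H_J)$ is sufficient. It can be generated by adding independent noise to an $\mathcal N(\zeta,wI)$ observation. The two mixtures therefore have chi-square divergence at most $(1+\chi^2)^N-1\le e^{1/4}-1$. Their total variation distance is at most $0.27$, and this remains true after averaging over $W$.

*Step 2: the means of $A$ are separated.* The characteristic functions satisfy $\hat G_0\ge0$ and

$$\hat G_1(t)-\hat G_0(t)=\frac{\epsilon q_0}{1+q_0}\,e^{-\tau^2t^2/2}\{\cosh(\tau^2\omega t)-1\}\ge0.$$

This difference is at least $(\epsilon/8)e^{-\tau^2(t-\omega)^2/2}$ when $\tau^2\omega t\ge2$.

Each $\nu_i=\mu_i-b$ is a linear combination of independent variables. Its characteristic function is therefore pointwise at least as large under prior 1 as under prior 0. Since $\phi_u$ has a positive Fourier transform,

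$$(E_1-E_0)\,\phi_u(\nu_i)\ge0\quad\text{for every }i.$$

For $i\in J$ we can say more. Put $t_0=\omega\tau^2/(\tau^2+u)$, so that $\tau^2\omega t_0\ge2$. The characteristic function of $(M\xi)_i$ is at least $1-t^2\|M\|^2/2\ge1/2$ on $[0,\omega+1]$. Completing the square gives

$$(E_1-E_0)\,\phi_u(\nu_i)\ge\frac{\epsilon}{32\pi}\int_{t_0}^{t_0+(\tau^2+u)^{-1/2}}e^{-ut^2/2-\tau^2(t-\omega)^2/2}\,dt\ge\frac{c_0\,\epsilon\,Q(u)}{\sqrt{\tau^2+u}}.$$

Let $D(b)=E_1A-E_0A$. Integration by parts gives $\int b\,\Phi(b+x)\phi_{\eta^2}(b)\,db=\eta^2\phi_u(x)$. Hence $\int bD(b)\phi_{\eta^2}(b)\,db\ge\eta\Delta$. Since $\int|b|\phi_{\eta^2}(b)\,db<\eta$, some $b$ has $|D(b)|\ge\Delta$. Fix this $b$.

*Step 3: $A$ concentrates.* Write $A=f(X)$ with $X=(\zeta,\xi)$. We have $\mu=b\mathbf1+\Gamma X$ with $\|\Gamma\|\le2L+1$. Thus $|\nabla f|^2\le C/m$ and $|\partial_l^2f|\le C/m$. Let $X^l$ be $X$ with coordinate $l$ set to zero. Then

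$$f(X)-f(X^l)=X_l\,\partial_lf(X^l)+O(X_l^2/m),\qquad\partial_lf(X^l)=\partial_lf(X)+O(|X_l|/m).$$

There are $O(m)$ coordinates, $X_l$ is independent of $X^l$, and $EX_l^4\le C(1+\tau^4)$. The Efron–Stein inequality gives, under either prior,

$$\operatorname{Var}A\le\sum_lE\{f(X)-f(X^l)\}^2\le C(1+\tau^4)/m.$$

For large $C_0$, it follows that $|A-E_jA|\le\Delta/4$ with probability at least $0.9$ under prior $j$.

*Step 4: testing.* We finish by the method of two fuzzy hypotheses [19]. Given $T$, choose the prior whose mean $E_jA$ is closer to $T$. The two error probabilities sum to at least $0.73$. Hence the two probabilities of $|T-A|\ge\Delta/4$ sum to at least $0.53$, and one of them exceeds $1/4$. ∎

### S.3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By the definition of $r$, we have $i^{-1/(2\bar v_i)}\le m\sqrt r/i$ and $i^{1-1/\bar v_i}\le m^2r/i$. By (6) and (7), before truncation $\hat A$ has bias at most $\sqrt r\log(em)$ and variance at most $Cr\log^2(em)$. This proves the upper bound.

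For the lower bound, let $k$ attain the maximum defining $r$. If $v_k\le1$, then $r\le1/m$ and (8) applies. Otherwise put $v=v_k$ and $\ell=\log m$. Lemma S1 gives $N\ge ck/\ell^4$ and $w=v-1/\ell$. In Lemma S2 take

$$W=0,\quad\epsilon=1,\quad\tau^2=\ell,\quad\eta^2=1/\ell,\quad\omega^2=(1/w+1/\ell)\log(16N).$$

Then $Q(w)^2=1/(16N)$, so $N\chi^2\le1/4$ by (10). The second hypothesis holds for large $m$, because $\omega^2\ge(\log16)/L$. Moreover, $u\omega^2\le(\log N)/v+C$, so $Q(u)\ge e^{-u\omega^2/2}\ge cN^{-1/(2v)}$. Consequently

$$\Delta^2\ge c\,\ell^{-2}N^{2-1/v}/m^2\ge c\,\ell^{-10}r.$$

If the third hypothesis holds, then $R\ge\Delta^2/64$. If it fails, (8) gives $R\ge c\Delta^2/\ell^2$. ∎

*Proof of Theorem 2.* Unbiasedness follows by normal convolution. Let $a_k=(\Phi^{(k)}(\mu_i))_{i\le m}$, let $H^{\circ k}$ be the entrywise power of $H$, and put

$$V_K=\sum_{k=1}^K\frac{a_k^TH^{\circ k}a_k}{k!}.$$

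The Hermite expansion gives $m^2\operatorname{Var}\hat A_U=V_\infty$. Applied to one indicator with unit noise variance, it gives

$$\sum_{k\ge1}\Phi^{(k)}(x)^2/k!=\Phi(x)\{1-\Phi(x)\}\le1/4.$$

This series converges uniformly, by Dini's theorem on $[-\infty,\infty]$. Schur's inequality gives $\|H^{\circ k}\|\le(\max_iv_i)^{k-1}\|H\|\le L$. Thus $V_\infty\le Lm/4$, and $(V_\infty-V_K)/m\to0$ as $K\to\infty$, uniformly in $\theta$ and the design. With (8), this proves the first display of the theorem.

For the limit, we extend Bhattacharyya's argument [20] to biased estimators. Fix $\theta$, $K$, and an estimator $T$ with maximal risk $R_T\le L/m$. Consider the submodel

$$(\theta_0-\sigma S_0Z^T\zeta,\ \theta_1+\sigma S_1Z^T\zeta),\qquad\zeta\in\mathbb R^m,$$

in which $\mu$ becomes $\mu+H\zeta$. The likelihood ratio of $\zeta+h$ against $\zeta$ is $\exp(h^TY-h^THh/2)$, where $Y=\hat\mu-\mu-H\zeta\sim\mathcal N(0,H)$. Keeping the $a_k$ fixed, define

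$$\mathcal D_i=\sum_{k=1}^K\frac{a_{ki}}{k!}\,\partial_{\zeta_i}^k,\qquad\mathcal D=\sum_i\mathcal D_i.$$

Applying $\mathcal D$ to the likelihood ratio in $h$ at $h=0$ gives a centered sum of Hermite polynomials with variance $V_K$. Hence

$$|\mathcal DE_\zeta T|\le\sqrt{R_TV_K}.\tag{11}$$

Inserting signs before the $\mathcal D_i$ similarly gives $\sum_i|\mathcal D_iE_\zeta T|\le C$. The same bound holds for $\hat A_U$, whose mean is $A$. So the bias $\beta(\zeta)=E_\zeta T-A$ satisfies $|\beta|\le\sqrt{L/m}$ and $\sum_i|\mathcal D_i\beta|\le C$. Direct differentiation gives

$$\mathcal DA=\frac1m\sum_{k=1}^K\frac{a_k^TH^{\circ k}\,\Phi^{(k)}(\mu+H\zeta)}{k!}=\frac{V_K}m+O_K\Big(\frac{|\zeta|}{\sqrt m}\Big).\tag{12}$$

Let $f$ be the centered logistic density with scale $\lambda>0$. The functions $q_i=\sum_{k=1}^K(-1)^ka_{ki}f^{(k)}/(k!f)$ are bounded by $C_{K,\lambda}$, and $\int q_if=0$. For large $m$ and $0\le t\le m^{-1/4}$, let $\mathbb E_t$ average over independent $\zeta_i$ with densities $(1+tq_i)f$. Integration by parts gives

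$$\frac d{dt}\mathbb E_t\beta=\sum_i\mathbb E_t\frac{\mathcal D_i\beta}{1+tq_i(\zeta_i)}=\mathbb E_t\mathcal D\beta+O_{K,\lambda}(m^{-1/4}).$$

By the bound on $|\beta|$ and the mean value theorem, the left side is $O(m^{-1/4})$ at some $t$. Average (11) and (12) at this $t$, using $\mathbb E_t|\zeta|\le C\lambda\sqrt m$. We obtain

$$V_K/m\le\sqrt{R_TV_K}+C_K\lambda+C_{K,\lambda}m^{-1/4}.$$

Now use $2\sqrt{R_TV_K}\le mR_T+V_K/m$, and take the supremum over $\theta$ and the infimum over $T$. Letting $m\to\infty$, then $\lambda\to0$, then $K\to\infty$ gives $m\sup_\theta\operatorname{Var}\hat A_U\le mR+o(1)$. Since $mR\ge c$, the ratio tends to one. ∎

### S.4. Proof of Theorem 4

Constants may now depend on $\kappa_g$, $\sigma_g$, $a$, and $\gamma$.

*The design.* For fixed $\gamma>0$, the following hold with probability $1-O(n^{-2})$.

- (D1) The eigenvalues of $Z_g^TZ_g/n$ lie in $[c,C]$. In particular, (C) holds.
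- (D2) $\max_i|v_i-v|\le\gamma$.
- (D3) Every $(s+1)\times(s+1)$ submatrix of $Z$ has norm at most $C\sqrt{s\log n}$.

Indeed, the singular values of a standard normal $k\times l$ matrix with $k\ge l$ lie within $\sqrt k\pm(\sqrt l+t)$ with probability at least $1-2e^{-t^2/2}$ [21]. A union bound gives (D3). By rotation invariance, replacing the intercept column by an independent normal column rescaled to length $\sqrt{n_g}$ preserves the law of $Z_g^TZ_g$. This gives (D1).

For (D2), $z_i^T(Z_0^TZ_0)^{-1}z_i$ has the law of $1/n_0+(1+1/n_0)\chi^2_p/\chi^2_{n_0-p}$. Also $z_i^T(Z_1^TZ_1)^{-1}z_i=q/(1+q)$, where $q$ is the same type of quantity computed from the other $n-1$ diseased rows. Chi-square tail bounds finish the argument.

*Upper bounds.* If $v<1$, apply Theorem 2 and (D2). It remains to analyze $\hat A_S$.

By (D1), all $d$ error pairs of $\theta''$ have norm at most $\lambda$, with probability $1-O(n^{-2})$. On this event, the error of Stage 1 is supported on at most $s+1$ pairs, each of norm at most $3\lambda$. By (D3), the $s+1$ largest values of $(\mu_i-\tilde\mu_i)^2$ sum to at most $Cs^2(\log n)^2/n$. Each remaining value is thus at most $Cs(\log n)^2/n$. Since $K>2/(1-a)$,

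$$\frac1n\sum_i\min(1,|\mu_i-\tilde\mu_i|^K)\le C\epsilon_*.$$

The derivatives of $h=\Phi-\Psi_{0,\Omega}$ of orders $0,\dots,K$ are $O(\Omega^Ke^{-\Omega^2/2})$. So are the coefficients of $P_i$ and $P_i^*$. Taylor's theorem gives

$$|h(\mu_i)-P_i(\mu_i)|\le C\Omega^Ke^{-\Omega^2/2}\min(1,|\mu_i-\tilde\mu_i|^K).$$

Given Stage 1, $\mu'\sim\mathcal N(\mu,(1+\gamma)H)$ and $EP_i^*(\mu_i')=P_i(\mu_i)$. By (6) and (7),

$$E(\hat A_S-A)^2\le C\epsilon_*^2\,\Omega^{2K}e^{-\Omega^2}+Cn^{-1}\Omega^2e^{(v_*-1)\Omega^2}+O(n^{-2}).$$

If $a<3/4$, then $n\epsilon_*^2\to0$ and eventually $\Omega=1$, so this is $O(1/n)$. With (8), part (i) follows. In case (ii), the bound is at most $(\log n)^Cn^{-1}(n\epsilon_*^2)^{1-1/v_*}$, where $v_*\le(1+\gamma)(v+\gamma)$. Taking $\gamma$ small gives the stated upper bound.

*Lower bound in (ii).* Take $\gamma$ small. By (D2) and Lemma S1, choose $J$ as a function of $H$, with $N\ge cn$ and $w=v-2\gamma>1$.

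By (D1), the columns of $B_g$ have norm $O(n^{-1/2})$. A common rotation of all covariates leaves $H$ unchanged and rotates the nonintercept part of each column. These parts therefore have rotation invariant laws. With probability tending to one,

$$|(B_g)_{li}|\le C\sqrt{\log n}/n\qquad(l\ge2,\ i\in J).\tag{13}$$

Fix such a design, and put $\rho=s/(4p)$. Let $\xi$ have $2p$ i.i.d. coordinates with law $(1-\rho)\delta_0+\rho\,\mathcal U$, where $\mathcal U$ is uniform on $[-1,1]$. This law has a nonnegative characteristic function. Let $W$ have zero intercepts and remaining coordinates $n^{-1/2-\gamma}\xi$. Then $\|M\|\le Cn^{-\gamma}$. In Lemma S2 take

$$\epsilon=n^{2a-2-3\gamma},\qquad\tau^2=w-\gamma,\qquad\eta^2=\gamma,$$

and choose $\omega$ so that $Q(w)^2=1/(4C_{\tau,w}N\epsilon^2)$. Since $N\epsilon^2\asymp n^{4a-3-6\gamma}$, we have $\omega\asymp\sqrt{\log n}$. Furthermore, $Q(u)=Q(w)^\vartheta$, where

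$$\vartheta=\frac{u(\tau^2+w)}{w(\tau^2+u)}\longrightarrow\frac2{v+1}<1\quad\text{as }\gamma\to0.$$

Thus

$$n\Delta^2\asymp n^{(4a-3-6\gamma)(1-\vartheta)}\longrightarrow\infty.\tag{14}$$

All hypotheses of Lemma S2 hold for large $n$.

The priors (9) are not sparse. We replace them by sparse priors through moment matching, a device familiar from [22]. Given $\zeta$, the $2p$ nonintercept coefficients are $n^{-1/2-\gamma}(x_l+\xi_l)$, where $x_l$ is $n^{1/2+\gamma}$ times the corresponding coordinate of $B_g\zeta$.

Under either prior, $|\zeta|^2\le C\epsilon n\log n$ with probability $1-O(n^{-2})$. The signs of the $\zeta_i$ are independent and symmetric. Hoeffding's inequality and (13) therefore give, with probability $1-O(n^{-2})$,

$$\max_l|x_l|\le Cn^\gamma\sqrt\epsilon\,(\log n)^{3/2}=o(\rho).$$

Fix such a $\zeta$ and an integer $K'\ge3/\gamma$. The first $K'$ moments of $x_l+\xi_l$ differ from those of $\xi_l$ by $O(|x_l|)$. The moment matrix of $\mathcal U$ is invertible. Hence there is a polynomial $q_l$ with $\int q_l\,d\mathcal U=0$ and $\sup_{[-1,1]}|q_l|\le C|x_l|\le\rho$ such that the probability law

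$$(1-\rho)\delta_0+(\rho+q_l)\,\mathcal U$$

has the same first $K'$ moments as $x_l+\xi_l$. Replace each $x_l+\xi_l$ by an independent variable with this law. The resulting nonintercept coefficients are bounded by $n^{-1/2}$. The number of nonzero ones is binomial with mean $s/2$, so the parameter belongs to $\Theta_s$ with probability at least $1-e^{-s/6}$.

We may assume that $0\le T\le1$. The risk equals $E_\theta T^2-2A\,E_\theta T+A^2$. By (D1), its derivative of order $k$ in any one coefficient is $O(n^{k/2})$, uniformly in $\theta$ and $T$. For the expectations, this follows by differentiating the normal likelihood. For $A$, it follows from (2).

Replace the coordinates one at a time and apply Taylor's theorem. The Bayes risk changes by $O(n\cdot n^{-\gamma(K'+1)})=O(n^{-2})$. The risk is at most one, so the exceptional events also cost $O(n^{-2})$. Therefore $R_s\ge\Delta^2/64-O(n^{-2})$, even under the stated bound on the coefficients. Taking $\gamma$ small in (14) completes the proof. ∎

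### S.5. Proof of Theorem 6

Write $\eta=1/\log n$ and $P_0=\mathcal N(0,I_p)$.

*Upper bound.* Fix $\gamma>0$. We claim that $\|H\|\le C$ and $\max_iv_i\le v+\gamma$ with probability $1-O(n^{-2})$, uniformly in $P$.

Since $P\le2P_0$, rejection sampling embeds the diseased covariates in a normal sample of size $3n$, except with exponentially small probability. This gives $\|Z_1\|\le C\sqrt n$. As $Z_1(Z_1^TZ_1)^{-1}Z_1^T$ is a projection, (D1) for $Z_0$ then bounds $\|H\|$.

Since $P\ge(1-\eta)P_0$, we can regard $P$ as a mixture. Except with exponentially small probability, all but an arbitrarily small fixed fraction of the rows come from $P_0$. Deleting the other rows can only increase the leave-one-out quantity $q$ in the proof of (D2). Drawing the test row from $P$ instead of $P_0$ at most doubles a tail probability. The claim follows.

The sample average (2) has mean $A(\theta,P)$ and variance at most $1/(4n)$. Use $\hat A_U$ when all $v_i\le1$, and $\hat A$ otherwise. Theorems 1 and 2 give the upper bounds.

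*Lower bound.* For $v\le1$, use (8). Let $v>1$ and $0<\gamma<v-1$. We hide a nonnormal direction in the covariate law, an idea used for other purposes in [23].

Fix the intercepts so that $\mu_i=x_i^T\beta$, where $\beta$ is the slope part of $(\theta_1-\theta_0)/\sigma$. Give the slopes of $\theta_0/\sigma$ and $\theta_1/\sigma$ independent $\mathcal N(0,\tau^2/(2p))$ priors, with $\tau$ a large constant. Under hypothesis 0, let $P=P_0$. Under hypothesis 1, let

$$dP=\{1+\eta\sin(\omega x^T\beta)\}\,dP_0,\qquad\omega^2=\frac{\log n}{v-\gamma}.$$

Under hypothesis 0, the focus equals $1/2$. Under hypothesis 1, it exceeds $1/2$ by

$$\frac\eta{2\pi}\int_0^\infty\frac{e^{-t^2/2}}t\Big\{e^{-|\beta|^2(t-\omega)^2/2}-e^{-|\beta|^2(t+\omega)^2/2}\Big\}dt.$$

The integrand is nonnegative, and $|\beta|\to\tau$ in probability. Restricting to $[\omega-1,\omega]$ shows that the excess is at least $c\eta e^{-\omega^2/2}/\omega$ with probability tending to one.

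It remains to show that the hypotheses are indistinguishable. Their likelihood ratio is the posterior mean of a Riesz product,

$$\Lambda=E_0\Big[\prod_{i=1}^n\{1+\eta\sin(\omega\mu_i)\}\ \Big|\ \text{data}\Big].$$

Let $X_g$ be $Z_g$ without its first column. Under hypothesis 0, the posterior of $\mu$ is $\mathcal N(\bar\mu,V)$, where

$$V=\sum_gX_1\Big(\frac{\sigma^2}{\sigma_g^2}X_g^TX_g+\frac{2p}{\tau^2}I\Big)^{-1}X_1^T.$$

Given the design, $\bar\mu\sim\mathcal N(0,G-V)$ with $G=\tau^2X_1X_1^T/p$. Let $H'$ be $V$ with $\tau=\infty$. By (D1), $(1-C/\tau^2)H'\preceq V\preceq H'$.

For a fixed vector $k\ne0$, the ratio $k^TGk/|k|^2$ has the law of $\tau^2\chi_p^2/p$. The two summands of $k^TH'k/|k|^2$ have the laws of

$$\frac{\sigma_1^2}{\sigma^2}\operatorname{Beta}\Big(\frac p2,\frac{n-p}2\Big)\quad\text{and}\quad\frac{\sigma_0^2}{\sigma^2}\frac{\chi_p^2}{\chi^2_{n_0-p+1}}.$$

All three variables concentrate exponentially in $n$. There are only $e^{o(n)}$ vectors in $\{0,\pm1,\pm2\}^n$ with at most $12\eta n$ nonzero entries. For large $\tau$, with probability tending to one, all these vectors therefore satisfy

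$$k^TVk\ge(v-\gamma)|k|^2,\qquad k^T(G-V)k\ge4v|k|^2.\tag{15}$$

Fix such a design. Expanding the product gives

$$\Lambda=\sum_{k\in\{0,\pm1\}^n}c_k\exp\big(\mathrm i\,\omega k^T\bar\mu-\omega^2k^TVk/2\big),\qquad |c_k|=(\eta/2)^{|k|^2},$$

where the term $k=0$ equals one. The terms with $|k|^2>6\eta n$ have total modulus at most

$$\sum_{l>6\eta n}\binom nl\eta^l\le\sum_{l>6\eta n}2^{-l}=o(1).$$

Let $\Lambda_1$ be the sum of the remaining terms with $k\ne0$, and put $w_k=|c_k|n^{-|k|^2/2}$. By (15) and $2w_kw_{k'}\le w_k^2+w_{k'}^2$,

$$E_0|\Lambda_1|^2\le\sum_{k,k'\ne0}w_kw_{k'}\,n^{-2|k-k'|^2}\le\Big(1+\frac4{n^2}\Big)^n\Big\{\Big(1+\frac{\eta^2}{2n}\Big)^n-1\Big\}=o(1).$$

Thus $\Lambda\to1$ in probability under hypothesis 0, and the total variation distance tends to zero. The testing argument of Lemma S2 gives $R^*\ge c\eta^2\omega^{-2}n^{-1/(v-\gamma)}$. Since $\gamma$ is arbitrary, the theorem follows. ∎

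### S.6. Proof of Remark 3

The residual mean squares are independent of $(\hat\theta_0,\hat\theta_1)$. Let $\delta=\max_g|\hat\sigma_g/\sigma_g-1|$. Then $E\delta^2\le C/m$ and $\Pr(\delta>1/\log m)\le C/m$. The estimators take values in $[0,1]$, with (3) set to $1/2$ if it is undefined. We may therefore condition on variance estimates with $\delta\le1/\log m$.

The estimated leverages are $v_i\{1+O(\delta)\}$, so $r$ changes by at most a constant factor. The fitted vector is normal, with covariance $\{1+O(\delta)\}H$ and means $\mu_i^*=\{1+O(\delta)\}\mu_i+O(\delta)$. Hence summand $i$ of (4) has mean $\Psi_{u_i,\Omega_i}(\mu_i^*)$ for some $u_i=O(\delta)$. This is within $Ce^{-\Omega_i^2/2}$ of

$$\Phi\big(\mu_i^*/\sqrt{1-u_i}\big)=\Phi(\mu_i)+O(\delta).$$

The bias bound thus gains only a term $O(\delta)$, and (7) bounds the variance as before. For (3), take $\Omega_i=\infty$. Its summands have bounded derivatives for large $m$ when $\max_iv_i\le1-1/L$, so (7) applies again. ∎

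## References

[1] M. S. Pepe, *The Statistical Evaluation of Medical Tests for Classification and Prediction*, Oxford University Press, 2003.

[2] H. Janes and M. S. Pepe, "Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve," *Biometrika*, vol. 96, pp. 371–382, 2009.

[3] B. Wang, "Variable selection in ROC regression," *Computational and Mathematical Methods in Medicine*, Article ID 436493, 2013.

[4] G. Claeskens and N. L. Hjort, "The focused information criterion," *Journal of the American Statistical Association*, vol. 98, pp. 900–916, 2003.

[5] V. Koltchinskii and M. Zhilova, "Efficient estimation of smooth functionals in Gaussian shift models," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 57, pp. 351–386, 2021.

[6] F. Zhou and P. Li, "A Fourier analytical approach to estimation of smooth functions in Gaussian shift model," arXiv:1911.02010, 2019.

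[7] W. Chang and A. K. Kuchibhotla, "Sharp debiasing for smooth functional estimation in Banach spaces," arXiv:2604.01470, 2026.

[8] P. Kline, R. Saggio, and M. Sølvsten, "Leave-out estimation of variance components," *Econometrica*, vol. 88, pp. 1859–1898, 2020.

[9] J. Lu, "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875, 2026.

[10] "Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates," arXiv:2612.26386, 2026.

[11] C. Butucea and F. Comte, "Adaptive estimation of linear functionals in the convolution model and applications," *Bernoulli*, vol. 15, pp. 69–98, 2009.

[12] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[13] A. N. Kolmogorov, "Unbiased estimates," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, vol. 14, pp. 303–326, 1950.

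[14] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, vol. 21, pp. 169–184, 1990.

[15] A. Nemirovski, "Topics in non-parametric statistics," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, Springer, 2000.

[16] O. Collier, L. Comminges, and A. B. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *Annals of Statistics*, vol. 45, pp. 923–958, 2017.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem," *Annals of Mathematics*, vol. 182, pp. 327–350, 2015.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, pp. 1–14, 1946.

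[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366, North-Holland, 2001.

[22] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, pp. 1012–1041, 2011.

[23] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, pp. 73–84, 2017.
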